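# A Burn-In Bound for Hamiltonian Monte Carlo with Sample Covariance Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian Monte Carlo is commonly preconditioned by a feedback loop: run the chain for a window, replace the inverse mass matrix by that window's sample covariance, and repeat. We prove that this loop removes ill-conditioning for every density $p\propto e^{-U}$ on $\mathbb R^N$ with $U$ smooth and convex and $\nabla^2U$ bounded. Let $R$ be the initial condition number, and let $n=N+U(x_0)-\min U$, where $x_0$ is the starting point. With exact flow, and a specified random integration time of mean at most 2, the loop recovers the covariance to small relative error in $O(\log nR)$ windows of $n\operatorname{polylog}(nR)$ draws. When $n=O(N)$, this number of draws is optimal up to the logarithmic factors. For a Metropolis-adjusted leapfrog chain with randomized step size, $\beta n^6\operatorname{polylog}(nR)$ transitions suffice, where $\beta$ bounds the Hessian in whitened coordinates. Both results concern a single chain, with no annealing and no warm start.

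**Keywords:** Hamiltonian Monte Carlo, Adaptive MCMC, Condition Number, Preconditioning, Log-Concave Measures

## 1. Introduction

Hamiltonian Monte Carlo (HMC) samples a density $p\propto e^{-U}$ by following a particle in the potential $U$. Its speed depends on a linear preconditioner, which software such as Stan [5] learns during burn-in. The chain runs for a window, the sample covariance becomes the new preconditioner, and the process repeats. The procedure looks circular, since good draws are needed to find the preconditioner and the preconditioner is needed to get good draws.

Langmore, Dikovsky, Geraedts, Norgaard and von Behren [19] showed that, for a Gaussian with covariance eigenvalues $\sigma_1^2\ge\dots\ge\sigma_N^2$, the leapfrog work per draw is governed by
$$\kappa=\Big(\sum_j(\sigma_1/\sigma_j)^4\Big)^{1/4}\ \ge\ N^{1/4}.$$
They found the law of $\kappa$ after one round of preconditioning with $S$ independent draws, and charged this round $S$ times the initial $\kappa$. They also observed that independent draws are unavailable. In their experiments, substituting an effective sample size worked for the No-U-Turn sampler but not for plain HMC.

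Our main contribution is an analysis of the loop itself, for log-concave targets (theorem 3.1). The draws are dependent, the early windows are far from equilibrium, and each preconditioner depends on the chain's position. Nevertheless, from a start such as the mode, $N$ times a polylogarithmic number of draws brings $\kappa$ close to $N^{1/4}$. The initial condition number enters only through logarithms. So does the smoothness of $U$, and hence the target need not be well conditioned in any linear coordinates.

Theorem 3.1 assumes exact integration. It counts draws and integration time, not gradient evaluations. Theorem 3.2 counts gradient evaluations for a Metropolis-adjusted leapfrog chain. It pays a factor $\beta$ for smoothness in whitened coordinates, and we do not expect its power of the dimension to be sharp. Neither theorem covers the No-U-Turn rule or dual averaging, and the constants are too large to serve as tuning advice.

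The classical theory of covariance adaptation [10, 1, 23, 26] concerns ergodicity and stability. Bounds for estimating a covariance with a fixed chain [18, 11] are polynomial in the initial condition number. Logarithmic dependence is known for algorithms that anneal through auxiliary targets. These include rounding algorithms for convex bodies and log-concave densities [13, 17], culminating for convex bodies in the near-optimal $\tilde O(N^3)$ membership queries of Liu, Peng, Stepin and Tang [20]. The closest work is by Hofgard and Lindsey [12]. They use Gaussian cooling from the mode, assume $\alpha B\preceq\nabla^2U\preceq B$ for an unknown matrix $B$, and need $\tilde O(N^{4/3})$ gradients for fixed $\alpha$. They report that they know of no analysis capturing the advantage of the multistage procedure used in practice. We supply one. We do not improve the query counts of the annealing algorithms.

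Section 2 defines the method and section 3 states the results. Section 4 isolates three properties of a transition. The convergence proofs, which use only those properties, are in section 5.

## 2. The Windowed Hamiltonian Monte Carlo Method

Fix a positive definite inverse mass matrix $\Sigma$. A transition from $x$ draws $\xi\sim\mathcal N(0,I)$ and follows
$$\dot x=\Sigma^{1/2}\xi,\qquad \dot\xi=-\Sigma^{1/2}\nabla U(x).$$
This is ordinary HMC in the coordinates $\Sigma^{-1/2}x$. We consider two versions, each with an integer parameter $\Lambda$.

**Exact transition.** Draw $i\in\{-\Lambda,\dots,\Lambda\}$ with probability proportional to $\min(1,2^{-i})$. Follow the flow for an exponential time of mean $2^i$, and return the position. This is a mixture of the randomized HMC kernels of [4]. The overall mean integration time is at most 2.

**Leapfrog transition.** With probability $1/2$, stay at $x$. Otherwise draw $h$ uniformly from $\{2^{-1},\dots,2^{-\Lambda}\}$. Independently, draw $\ell\ge1$ from any fixed law with $\mathbb P(\ell=1)\ge1/2$ and mean $\bar\ell$. Take $\ell$ leapfrog steps of size $h$ and apply the usual Metropolis correction.

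**Burn-in.** Start from $x_0$ and $\Sigma_0$. For $k=0,\dots,\Lambda-1$:

1. Make $2S$ transitions with $\Sigma_k$, continuing from the current position.
2. With $X_1,\dots,X_S$ the last $S$ positions and $\bar X$ their mean, set
$$\Sigma_{k+1}=\frac1S\sum_{r=1}^S(X_r-\bar X)(X_r-\bar X)^T .$$

The estimate is not regularized or projected. A singular $\Sigma_k$ counts as failure.

## 3. Burn-In and Computational Effort in HMC

Throughout, $U$ is smooth and convex, and $p\propto e^{-U}$ has covariance $C$. We assume that, for some $R\ge1$,
$$R^{-2}C\preceq\Sigma_0\preceq C,\qquad \nabla^2U\preceq R^2C^{-1}. \tag{3.1}$$
If $\nabla^2U\preceq LI$, then $C\succeq I/L$ by the Cramér–Rao inequality. Thus (3.1) holds with $\Sigma_0=I/L$ and $R^2=L\|C\|_2$. For a Gaussian this gives $R=\sigma_1/\sigma_N$.

Fix $\varepsilon\in(0,1)$ and $n\ge N+U(x_0)-\min U$. We require
$$\Lambda\ge\Lambda_0+2\log(nRS/\varepsilon), \tag{3.2}$$
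where $\Lambda_0$ is an absolute constant. The final error is
$$\varrho:=\|C^{-1/2}\Sigma_\Lambda C^{-1/2}-I\|_2 .$$

**Theorem 3.1.** *Assume (3.1) and (3.2), and use exact transitions with $S\ge n\Lambda^{16}$. With probability at least $1-\varepsilon$,*
$$\varrho\le\sqrt{N\Lambda^{13}/S}.$$
*The final position is within total variation distance $\varepsilon$ of $p$.*

**Theorem 3.2.** *Assume (3.1), (3.2), and $\nabla^2U\preceq\beta C^{-1}$ with $1\le\beta\le R^2$. Use leapfrog transitions with $S\ge\beta n^6\Lambda^{41}$. With probability at least $1-\varepsilon$,*
$$\varrho\le\sqrt{\beta n^6\Lambda^{38}/S}.$$
*The final position is within total variation distance $\varepsilon$ of $p$. The expected number of gradient evaluations is $O(\bar\ell S\Lambda)$.*

Every Gaussian has $\beta=1$, and the targets of [12] have $\beta\le1/\alpha$.

**Corollary 3.1.** *Under either theorem, with probability at least $1-\varepsilon$, the preconditioned covariance $\Sigma_\Lambda^{-1/2}C\Sigma_\Lambda^{-1/2}$ has $\kappa\le(1+2\varrho)N^{1/4}$, and $\varrho\le\Lambda^{-3/2}$.*

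*Proof.* The bound on $\varrho$ follows from the lower bounds on $S$. The eigenvalues lie between $(1+\varrho)^{-1}$ and $(1-\varrho)^{-1}$, so $\kappa\le N^{1/4}\sqrt{(1+\varrho)/(1-\varrho)}$. ∎

### 3.1 How long must burn-in be?

The conditions of theorem 3.1 are met with $\Lambda=O(\log(2nR/\varepsilon))$ and $S=\lceil n\Lambda^{16}\rceil$. The total number of draws, and the expected total integration time, are then $O(n\Lambda^{17})$.

A window of at most $N$ draws has a singular sample covariance. The number of draws is therefore optimal up to logarithmic factors whenever $n=O(N)$. This covers a start at the mode or at a typical point of $p$.

For independent Gaussian draws, the inverse Wishart formula of [19] gives $\kappa/N^{1/4}\approx1+\sqrt{N/S}$ when $S\gg N$. Corollary 3.1 recovers this rate, up to logarithms, for the exact chain's own draws.

### 3.2 What one window accomplishes

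One might try to show that the smallest eigenvalue of $C^{-1/2}\Sigma_kC^{-1/2}$ always grows. The obstacle is that the chain may sit in a part of the target much thinner than $C$ suggests. We use a different measure of progress at first.

1. Take a level set of $U$ containing the chain, and measure its *diameter in the current metric*. This halves in each window until it is of order $n$, up to logarithms (proposition 5.1). No mixing is needed.
2. At that point the occasional long trajectories let a window visit polylogarithmically many independent locations. This is far fewer than $N$, but each location contributes a whole local covariance matrix. Together these quadruple the smallest eigenvalue (proposition 5.2).
3. Once that eigenvalue is inverse polylogarithmic, one more window estimates $C$ accurately (proposition 5.3).

## 4. Three Properties of a Transition

The method is affine equivariant in law. We therefore take $p$ to have mean zero, $C=I$ and $\min U=0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(p)$ norm. Integrals are against $p$ unless stated otherwise.

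The letter $c$ denotes a positive absolute constant that may change between uses. Since $\Lambda\ge\Lambda_0$, constants can be absorbed into powers of $\Lambda$. Both theorems have $S\ge n\Lambda^{14}$, and (3.2) gives $nRS\le\varepsilon e^{\Lambda/2}$. We call a probability *negligible* if it is at most $\Lambda^cSe^{-\Lambda}$. A sum of $\Lambda^c$ negligible probabilities is at most $\varepsilon$ when $\Lambda_0$ is large.

### 4.1 A level set and its diameter

We use three published facts about log-concave measures.

**(F1)** [21] If $X\sim p$ and $|v|=1$, then $v\cdot X$ has density at most 1. Both $\mathbb P(v\cdot X>t)$ and $\mathbb P(|X|>t\sqrt N)$ are at most $e^{1-t}$.

**(F2)** [15] There is $\psi$ with $1\le\psi\le c\sqrt{\log(N+1)}\le c\sqrt\Lambda$ such that
$$\int\Big|f-\int f\Big|\le\psi\int|\nabla f|,\qquad \operatorname{Var}_pf\le\psi^2\|\nabla f\|^2 .$$

**(F3)** [3; see also 14] If $\pi$ is log-concave and its support has diameter at most $D$, then every set $B$ has boundary measure $\pi^+(B)\ge(2D)^{-1}\pi(B)\log(1/\pi(B))$.

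Set
$$H:=n\Lambda^6,\qquad \Omega:=\{U\le4H\},\qquad W(v):=\max_{x,y\in\Omega}v\cdot(x-y).$$

**Lemma 4.1.** *For $E\ge N$ we have $p(U>E)\le(eE/N)^Ne^{-E}$. Moreover,*
$$p(\Omega^c)\le e^{-3H},\qquad \Omega\subset\{|x|\le5H\},\qquad W(v)\ge|v|/2,\qquad p(x)\ge e^{-U(x)-N\Lambda}.$$

*Proof.* Scaling about the minimizer gives $\int e^{-\theta U}dx\le\theta^{-N}\int e^{-U}dx$ for $0<\theta\le1$. Markov's inequality with $\theta=N/E$ yields the tail bound, and hence the bound on $p(\Omega^c)$. The bound on $W$ follows from (F1) and $p(\Omega)\ge1/2$.

Let $x\in\Omega$, $v=x/|x|$ and $B=\{y:v\cdot y\ge-2\}$. Convexity gives $U((x+y)/2)\le2H+U(y)$. Hence
$$e^{2-|x|/2}\ \ge\ p\big((x+B)/2\big)\ \ge\ 2^{-N}e^{-2H}p(B)\ \ge\ 2^{-N-1}e^{-2H},$$
so $|x|\le5H$. Finally, $\int e^{-U}dx\le2\operatorname{Vol}(\Omega)\le e^{N\Lambda}$. ∎

Let $\lambda(\Sigma)$ be the smallest eigenvalue of $\Sigma$, and put
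$$D(\Sigma):=\max_{v\ne0}\frac{W(v)}{\sqrt{v^T\Sigma v}} .$$
This is the diameter of $\Sigma^{-1/2}\Omega$. Lemma 4.1 gives $\lambda\ge(2D)^{-2}$.

Call $\Sigma$ *moderate* if $D(\Sigma)\le2000HR$ and $\Sigma\preceq25H^2I$. A moderate matrix has $\lambda\ge e^{-\Lambda}$. The initial matrix is moderate, with $D(\Sigma_0)\le10HR$.

### 4.2 Admissible kernels

For a $p$-reversible kernel $P$, let $\mathcal E(g):=\langle g,(I-P)g\rangle$. For $\tau>0$ define
$$Q_\tau(g):=\min_{f\in H^1(p)}\Big\{\|g-f\|^2+\tau^2\|\Sigma^{1/2}\nabla f\|^2\Big\}.$$
This is increasing in $\tau$ and at most $\|g\|^2$. The minimizer is a resolvent applied to $g$, so it satisfies $\|f\|\le\|g\|$.

We call $P$ *admissible* for $\Sigma$, with constant $a\ge1$, if the following hold.

**(A1)** $P$ is $p$-reversible, with spectrum in $[-1/2,1]$.

**(A2)** $Q_\tau(g)\le a\tau\,\mathcal E(g)$ for all $g\in L^2(p)$ and $1\le\tau\le H\Lambda$.

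**(A3)** From any $x\in\Omega$, one transition raises $U$ by more than $4N\Lambda$ with probability at most $3e^{-\Lambda}$. Also $P(x,\cdot)\ge\Lambda^{-2}\nu_x$, for a probability measure $\nu_x$ with Lebesgue density at most $e^{2N\Lambda}$.

**Lemma 4.2.** *If $\Sigma$ is moderate, the exact transition is admissible with $a=\Lambda^2$.*

The test function below is the standard one from hypocoercivity [7], used for randomized HMC in [22].

*Proof.* Work in coordinates where $\Sigma=I$. The flow has generator $\mathcal A=\xi\cdot\nabla_x-\nabla U\cdot\nabla_\xi$, which is skew-adjoint on $L^2(p\otimes\mathcal N(0,I))$. Let $\mathcal G=\Delta-\nabla U\cdot\nabla$.

Let $P_\tau$ be the transition with an exponential time of mean $\tau$. It is reversible, by reversal of the momentum. Put $G=(1-\tau\mathcal A)^{-1}g$, so that $P_\tau g$ is the average of $G$ over $\xi$. Skew-adjointness gives
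$$\langle g,P_\tau g\rangle=\|G\|^2\ge0,\qquad \langle g,(I-P_\tau)g\rangle=\|G-g\|^2 .$$
In particular (A1) holds.

For $\chi\in C_c^\infty$ put $u=\xi\cdot\nabla\chi$. Then $\mathcal Au=\mathcal G\chi+(\xi^T\nabla^2\chi\,\xi-\Delta\chi)$. Bochner's identity and convexity give $\int\|\nabla^2\chi\|_F^2\le\|\mathcal G\chi\|^2$, so $\|\mathcal Au\|^2\le3\|\mathcal G\chi\|^2$. From $\langle G-g,u\rangle=-\tau\langle G,\mathcal Au\rangle$ we obtain
$$-\langle g,\mathcal G\chi\rangle=\langle G-g,\ u/\tau+\mathcal Au\rangle\le2\|G-g\|\big(\tau^{-2}\|\nabla\chi\|^2+\|\mathcal G\chi\|^2\big)^{1/2}.$$
Since $C_c^\infty$ is a core for $\mathcal G$ [2, §3.2], we may take $\chi=\tau^2f$, where $f=(1-\tau^2\mathcal G)^{-1}g$ is the minimizer in $Q_\tau$. The left side and the expression in parentheses then both equal $Q_\tau(g)$. Thus
$$Q_\tau(g)\le4\langle g,(I-P_\tau)g\rangle .$$
For $1\le\tau\le H\Lambda$, the scale $2^i\in[\tau,2\tau)$ has probability at least $1/(2\tau(\Lambda+2))$. This proves (A2).

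The potential rises by at most $|\xi|^2/2$. This exceeds $3N\Lambda$ with probability at most $e^{-\Lambda}$.

For the minorization, note that $\nabla^2U\preceq(5HR)^2I\preceq e^\Lambda I$ in these coordinates. With probability at least $\Lambda^{-2}$ the integration time $T$ lies in $[2^{-\Lambda},2^{1-\Lambda}]$. The variational equation then gives $\|\partial x_T/\partial\xi-TI\|_2\le T/2$. So $\xi\mapsto x_T$ is injective, with Jacobian at least $(T/2)^N$. Returning to whitened coordinates multiplies densities by $\det\Sigma^{-1/2}\le e^{N\Lambda/2}$. This proves (A3). ∎

**Lemma 4.3.** *Assume the hypotheses of theorem 3.2, and let $\Sigma$ be moderate. There is a kernel, admissible with $a=\beta n^5\Lambda^{27}$, that is within total variation distance $e^{-3H}$ of the leapfrog transition at every $x\in\Omega$.*

*Proof.* Replace half of the holding probability by the following move: draw $y\sim p$, and go to $y$ unless both $x$ and $y$ lie in $\Omega$. This move is reversible, and is used only in the analysis. The modified kernel still holds with probability at least $1/4$, which gives (A1). With $\bar g=\int g$, the new move gives
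$$\int_{\Omega^c}(g-\bar g)^2\le8\,\mathcal E(g). \tag{4.1}$$

Work in coordinates where $\Sigma=I$, so that $\nabla^2U\preceq LI$ with $L=25\beta H^2$. Suppose $U(x)\le5H$. Then $|\nabla U(x)|^2\le10LH$. Put $\theta=h\sqrt{10LH}$ and assume $\theta\le1$.

A single leapfrog step to $y=x+hz$ has initial momentum $\xi=z+\frac h2\nabla U(x)$ and final momentum $\xi'=z-\frac h2\nabla U(y)$. The density of accepted moves is
$$(2\pi h^2)^{-N/2}\min\big\{e^{-|\xi|^2/2},\ e^{U(x)-U(y)-|\xi'|^2/2}\big\}.$$
Here
$$|\xi|\le|z|+\theta,\qquad |\xi'|\le(1+\theta^2)|z|+\theta,\qquad U(y)-U(x)\le\theta|z|+\theta^2|z|^2 .$$
So both exponents are at least $-|z|^2/2-c(1+\theta^2|z|^2)$.

Take the largest dyadic $h$ with $c\theta^2\le1/(2N)$. Then $h^{-2}\le c\beta H^3N$, so $h\ge2^{-\Lambda}$. Put $h_1^2=h^2N/(N+1)$. We have shown that
$$P(x,\cdot)\ge(c\Lambda)^{-1}\mathcal N(x,h_1^2I)\qquad\text{whenever }U(x)\le5H. \tag{4.2}$$
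This gives the minorization in (A3). The rest of (A3) holds because an energy error above $\Lambda$ is accepted with probability at most $e^{-\Lambda}$.

For (A2) it suffices to treat bounded $g$. Let $\tilde g(x)=\mathbb E\,g(x+h_1Z)$, with $Z$ standard normal. Both $|\tilde g-g|^2$ and $h_1^2|\nabla\tilde g|^2$ are at most $\mathbb E\,(g(x+h_1Z)-g(x))^2$. By (4.2), their integrals over $\{U\le5H\}$ are at most $c\Lambda\mathcal E(g)$.

Let $\zeta=\min\{1,(4H+1-U)_+\}$, which has $|\nabla\zeta|\le1/h_1$. For $f=\bar g+\zeta(\tilde g-\bar g)$,
$$g-f=\zeta(g-\tilde g)+(1-\zeta)(g-\bar g),\qquad \nabla f=\zeta\nabla\tilde g+(\tilde g-\bar g)\nabla\zeta .$$
Both $1-\zeta$ and $\nabla\zeta$ vanish almost everywhere on $\Omega$. Using (4.1), we conclude that $Q_{h_1}(g)\le c\Lambda\mathcal E(g)$. For $1\le\tau\le H\Lambda$ it follows that
$$Q_\tau(g)\le(\tau/h_1)^2Q_{h_1}(g)\le c\beta H^4N\Lambda^2\,\tau\mathcal E(g)\le a\tau\mathcal E(g).\qquad∎$$

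## 5. Proof of Convergence Results

In this section $\Sigma$ is moderate, $P$ is admissible with constant $a$, and
$$S\ge an\Lambda^{14}=aH\Lambda^8 .$$
We condition on everything before the current window, so that $\Sigma$ and the starting point are fixed. The new estimate is denoted $\Sigma'$.

### 5.1 Two bounds on the law of a window

The first bound is a discrete-time form of the transportation-information method [9].

**Lemma 5.1.** *Let $|\varphi|\le1$ and $0<\gamma\le1$. Suppose that*
$$\int\varphi g^2\le\|g\|\sqrt{\mathcal E(g)/\gamma}\qquad\text{for all }g\in L^2(p).$$
*Then, for a stationary run of length $m$ and $0<t\le1$,*
$$\mathbb P\Big(\frac1m\sum_{r=1}^m\varphi(X_r)\ge t\Big)\le e^{1-\gamma mt^2/4}.$$

*Proof.* For $0<\theta\le1$ let $T=e^{\theta\varphi/2}Pe^{\theta\varphi/2}$. This operator is self-adjoint and preserves positivity, so its norm is the supremum of its quadratic form. With $g=e^{\theta\varphi/2}u$,
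$$\langle u,Tu\rangle-\|u\|^2=\int(1-e^{-\theta\varphi})g^2-\mathcal E(g)\le\theta\int\varphi g^2-\mathcal E(g)\le\frac{\theta^2}{4\gamma}\|g\|^2\le\frac{\theta^2}{\gamma}\|u\|^2 .$$
Hence $\mathbb E\,e^{\theta\sum\varphi(X_r)}\le e^{1+m\theta^2/\gamma}$. Apply Markov's inequality with $\theta=\gamma t/2$. ∎

**Lemma 5.2.** *Start the chain at $x$ with $U(x)\le H/2$. After discarding an event of negligible probability:*

1. *the law of the position after $\Lambda^3$ transitions is at most $e^{U(x)+5N\Lambda^4}p\le e^Hp$;*
2. *the first $2S$ positions all have $U\le U(x)+6N\Lambda^4$.*

*Proof.* By (A3), each transition from $\Omega$ can be generated by using $\nu$ with probability $\Lambda^{-2}$. Outside a negligible event, this happens during the first $\Lambda^3$ transitions, and $U$ stays below $E:=U(x)+4N\Lambda^4$ throughout them.

Just after the first use of $\nu$, the Lebesgue density is at most $e^{2N\Lambda}$. On $\{U\le E\}$, lemma 4.1 bounds this by $e^{E+3N\Lambda}p$. Later transitions preserve that bound. Averaging over the time of first use proves part 1.

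By part 1 and lemma 4.1, each later position violates part 2 with probability at most $e^{-N\Lambda^4}(eH/N)^N$. A union bound finishes the proof. ∎

### 5.2 The diameter halves

The key step is that a convex level set cannot trap the chain in a thin slab, wherever the slab lies.

**Lemma 5.3.** *Let $0<\eta\le1/(20H)$ and $\tau\ge\eta D(\Sigma)$. For $v\ne0$ and $b\in\mathbb R$, put*
$$A=\{x\in\Omega:|v\cdot x-b|\le\eta W(v)/8\}.$$
*Then, for every $g\in L^2(p)$,*
$$\|g\|^2\le14\Big(Q_\tau(g)+\int_{A^c}g^2\Big).$$

*Proof.* Choose $y\in\Omega$ with $|v\cdot y-b|\ge W(v)/2$, and let $\Phi_s(x)=x+s(y-x)$. If $x\in A$, then
$$|v\cdot\Phi_\eta(x)-b|\ge\eta W(v)/2-\eta W(v)/8,$$
so $\Phi_\eta(x)\notin A$.

By convexity, $U(\Phi_s(x))\le U(x)+4sH$. For $0\le s\le\eta$ and $F\ge0$, a change of variables therefore gives
$$\int_\Omega F\circ\Phi_s\le e^{4sH}(1-s)^{-N}\int F\le2\int F. \tag{5.1}$$

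For $f\in H^1(p)$, write
$$g=(g-f)+(f-f\circ\Phi_\eta)+(f-g)\circ\Phi_\eta+g\circ\Phi_\eta\qquad\text{on }A.$$
The second term is at most $D(\Sigma)\int_0^\eta|\Sigma^{1/2}\nabla f|\circ\Phi_s\,ds$ in absolute value. Applying (5.1) to the last three terms,
$$\|g1_A\|\le(1+\sqrt2)\|g-f\|+\sqrt2\,\tau\|\Sigma^{1/2}\nabla f\|+\sqrt2\,\|g1_{A^c}\| .$$
Add $\|g1_{A^c}\|$, apply Cauchy–Schwarz, and minimize over $f$. ∎

We now make a union bound over slabs, as in the small-ball method [16]. The number of slabs and the distance from equilibrium each cost at most a factor $e^H$. Both are paid for by a window whose length is linear in $H$.

**Proposition 5.1.** *If the window starts at a point with $U\le H/4$, then outside a negligible event*
$$D(\Sigma')\le\max\{D(\Sigma)/2,\ 2000H\},\qquad \Sigma'\preceq25H^2I .$$
*In particular $\Sigma'$ is moderate.*

*Proof.* By lemma 5.2 all draws lie in $\Omega$, which gives the upper bound on $\Sigma'$.

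Take $\eta=\min\{200/D(\Sigma),\,1/(20H)\}$ and $\tau=200$. For a slab $A$ as in lemma 5.3, put $\varphi=\frac1{14}-1_{A^c}$. Then
$$\int\varphi g^2\le Q_\tau(g)\le\|g\|\sqrt{Q_\tau(g)}\le\|g\|\sqrt{200a\,\mathcal E(g)} .$$
After the discard in lemma 5.2, the law of the retained draws is at most $e^H$ times that of a stationary run. By lemma 5.1, the probability that at most $S/28$ of them lie outside $A$ is at most $e^{H+1-S/(ca)}$.

Apply this to a net of pairs $(v,b)$ with $|v|=1$, $|b|\le5H$ and mesh $\eta/(1000H)$. The net has at most $e^{cN\Lambda}\le e^H$ elements. Since $S\ge aH\Lambda^8$, the total failure probability is negligible.

Now use $\Omega\subset\{|x|\le5H\}$ and $W(v)\ge1/2$ to pass from the net to all pairs. For every unit $v$ and every $|b|\le5H$, at least $S/28$ retained draws satisfy $|v\cdot X_r-b|\ge\eta W(v)/16$. With $b=v\cdot\bar X$, this gives
$$\sqrt{v^T\Sigma'v}\ge\eta W(v)/100 .$$
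Hence $D(\Sigma')\le100/\eta$. ∎

### 5.3 Mixing once the diameter is small

By (F2), $\operatorname{Var}_pg\le2Q_\tau(g)$ whenever $\tau\ge\psi/\sqrt{\lambda(\Sigma)}$. So (A2) gives
$$\operatorname{gap}(P)\ge\frac1{2a\tau},\qquad\tau=\max\{1,\psi/\sqrt{\lambda(\Sigma)}\}, \tag{5.2}$$
provided this $\tau$ is at most $H\Lambda$. The gap alone is too weak for a start as cold as $e^H$. We supplement it with a spectral profile argument [8].

**Lemma 5.4.** *Suppose $D(\Sigma)\le2000H$ and $U(x)\le H/2$. For $t\ge aH\Lambda^3$, the total variation distance between $P^t(x,\cdot)$ and $p$ is negligible.*

*Proof.* Work in coordinates where $\Sigma=I$. By lemma 5.2 it suffices to evolve a density $u$, relative to $p$, with $0\le u\le e^H$ and $\int u\le1$. Put $r=\log\|u\|^2\le H$, and suppose $r\ge7$.

Let $g=(u-e^r/4)_+$ and $B=\{g>0\}$. Then
$$p(B)\le4e^{-r},\qquad\|g\|^2\ge e^r/2,\qquad\|g1_{\Omega^c}\|^2\le e^{-H},\qquad\mathcal E(g)\le\mathcal E(u).$$

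Let $\pi=p(\cdot\mid\Omega)$ and $\tau=16000H/r$. Note that $1\le\tau\le H\Lambda$. Apply (F3) and the coarea formula to $f_0^2$. This shows that $\|f_0\|_\pi\le\tau\|\nabla f_0\|_\pi$ whenever $\pi(f_0\ne0)\le e^{-r/2}$.

For arbitrary $f$, use this with $f_0=(|f|-e^{r/4}\|f\|_\pi)_+$. We get
$$\|f1_B\|_\pi\le\tau\|\nabla f\|_\pi+e^{r/4}\sqrt{\pi(B)}\,\|f\|_\pi\le\tau\|\nabla f\|_\pi+\tfrac12\|f\|_\pi .$$
Since $g$ vanishes outside $B$, it follows that $\|g\|_\pi\le3\|g-f\|_\pi+2\tau\|\nabla f\|_\pi$. Therefore
$$e^r/3\le\|g1_\Omega\|^2\le13\,Q_\tau(g)\le13a\tau\,\mathcal E(u).$$

By (A1), $\|Pu\|^2\le\|u\|^2-\mathcal E(u)/2$. Each transition thus reduces $r$ by at least $r/(caH)$. After $caH\Lambda$ transitions we have $r\le7$.

Finally $\lambda(\Sigma)\ge(4000H)^{-2}$, so (5.2) gives a gap of at least $1/(2aH\Lambda)$. A further $caH\Lambda^2$ transitions complete the proof. ∎

### 5.4 The smallest eigenvalue quadruples

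The next lemma says that a stationary run, even one too short to mix, has a fair chance of spreading in any given direction. The vector field in its proof is obtained by duality, like the Stein kernels of [6].

**Lemma 5.5.** *Let $w=\min\{1/100,\ 6\Lambda\sqrt{\lambda(\Sigma)}\}$. Let $\hat C$ be the sample covariance of a stationary run of length $m$, where $aH\Lambda^3\le m\le S$. Then $M:=\hat C(\hat C+w^2I)^{-1}$ satisfies*
$$\mathbb E\,M\succeq\Lambda^{-2}I .$$

*Proof.* Fix a unit vector $v$. Let $s(x)$ be $\operatorname{sign}(v\cdot x)$ minus its mean. By (F2), $|\int fs|\le\psi\int|\nabla f|$. The Hahn–Banach theorem gives a vector field $F$ with $|F|\le\psi$ such that
$$\int fs=\int\nabla f\cdot F\qquad\text{for all }f\in W^{1,1}(p). \tag{5.3}$$
Taking $f=v\cdot x$ and using (F1), we find $\int v\cdot F=\mathbb E|v\cdot X|\ge1/4$. Let $\bar F$ be the average of $F$ along the run. Since $v\cdot\bar F\le\psi$,
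$$\mathbb P(v\cdot\bar F\ge1/8)\ge1/(8\psi). \tag{5.4}$$

For $|u|\le2$ and $|b|\le10H$, put $z(x)=(u\cdot x-b)/w$ and
$$\varphi_{u,b}:=\cos(z)\,u\cdot F-w\sin(z)\,s .$$
Then $|\varphi_{u,b}|\le4\psi$. Let $\tau=6\Lambda$, so that $\tau\ge w/\sqrt{\lambda(\Sigma)}$. For $f\in H^1(p)$, apply (5.3) to $wf^2\sin z$. This gives
$$\int\varphi_{u,b}f^2=-2w\int f\sin(z)\,\nabla f\cdot F\le2\psi\tau\|f\|\,\|\Sigma^{1/2}\nabla f\| .$$
Take $f$ to be the minimizer in $Q_\tau(g)$. Since $\int|g^2-f^2|\le2\|g\|\,\|g-f\|$,
$$\int\varphi_{u,b}\,g^2\le10\psi\|g\|\sqrt{Q_\tau(g)}\le10\psi\|g\|\sqrt{6a\Lambda\,\mathcal E(g)} .$$

Apply lemma 5.1 to $\varphi_{u,b}/(10\psi)$. The average of $\varphi_{u,b}$ along the run exceeds $1/100$ with probability at most $e^{1-m/(ca\Lambda^2)}$.

On $\Omega$, the function $\varphi_{u,b}$ is Lipschitz in $(u,b)$ with constant $cH\psi/w\le e^{2\Lambda}$. We may therefore take a union bound over a net of size $e^{cN\Lambda}$. Outside a negligible event, the run stays in $\Omega$ and
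$$\frac1m\sum_r\varphi_{u,b}(X_r)\le\frac1{50}\qquad\text{for all }u,b .$$
Choose $b=u\cdot\bar X$, and use $1-\cos z\le z^2/2$ and $|s|\le2$. We obtain
$$u\cdot\bar F\le\frac1{25}+\frac{\psi}{w^2}\,u^T\hat Cu\qquad\text{for all }|u|\le2. \tag{5.5}$$

With probability at least $1/(9\psi)$, both (5.5) and the event in (5.4) hold. In that case every $u$ with $|u-v|\le1/(16\psi)$ has $u\cdot\bar F\ge1/16$, and so $u^T\hat Cu\ge w^2/(50\psi)$. Consequently
$$v^TMv=\min_u\big\{|v-u|^2+w^{-2}u^T\hat Cu\big\}\ge\frac1{256\psi^2}.$$
Since $M\succeq0$ always, $\mathbb E\,v^TMv\ge1/(c\psi^3)\ge\Lambda^{-2}$. ∎

**Proposition 5.2.** *Suppose $D(\Sigma)\le2000H$ and the window starts at a point with $U\le H/4$. Outside a negligible event,*
$$\lambda(\Sigma')\ge\min\{4\lambda(\Sigma),\ \Lambda^{-3}\}.$$

*Proof.* Cut the retained draws into $2\Lambda^4$ consecutive pieces of length $m=\lfloor S/(2\Lambda^4)\rfloor\ge aH\Lambda^3$, ignoring any remainder. By lemma 5.2, every piece starts at a point with $U\le H/2$. Apply lemma 5.4 across each odd piece. The $\Lambda^4$ even pieces can then be coupled, outside a negligible event, to independent stationary runs.

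Let $\hat C_j$ and $M_j$ be their matrices from lemma 5.5. We use the matrix Chernoff bound [25]. For independent $N\times N$ matrices with $0\preceq M_j\preceq I$ and $\sum\mathbb EM_j\succeq\mu I$, it states that $\sum M_j\succeq(\mu/2)I$ except with probability $Ne^{-\mu/8}$. Here $\mu=\Lambda^2$.

The scatter matrix of a sample dominates the sum of the scatter matrices of disjoint subsamples. Also $\hat C_j\succeq w^2M_j$ and $m/S\ge1/(4\Lambda^4)$. Therefore
$$\Sigma'\succeq\frac mS\sum_j\hat C_j\succeq\frac{w^2}{8\Lambda^2}\,I .$$
The definition of $w$ gives the result. ∎

### 5.5 The last window

**Proposition 5.3.** *Suppose $D(\Sigma)\le2000H$, $\lambda(\Sigma)\ge\Lambda^{-3}$, and the window starts at a point with $U\le H/4$. Outside a negligible event,*
$$\|\Sigma'-I\|_2\le\sqrt{aN\Lambda^{11}/S}.$$
*The final position is within negligible total variation distance of $p$.*

*Proof.* Let $q=\lceil a\Lambda^5\rceil$. By lemma 5.4 we may treat the last $S+q$ positions as a stationary run. This gives the second claim. By (5.2) and (A1), $P^q$ has norm at most $e^{-\Lambda^2}$ on functions of mean zero.

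Put $\tilde X_r=(X_r,1)\in\mathbb R^{N+1}$ and
$$Y_r=\tilde X_r\tilde X_r^T\,1\{|X_r|\le\Lambda^2\sqrt N\}.$$
Then $\|Y_r\|_2\le B:=2N\Lambda^4$. By (F1), $\|\mathbb EY_r-I\|_2\le e^{-\Lambda}$, and the probability that any draw is truncated is negligible. Applying the bound on $P^q$ entry by entry,
$$\mathbb E\,\big\|\mathbb E[Y_r\mid X_{r-q}]-\mathbb EY_r\big\|_F^2\le e^{-2\Lambda^2}B^2 .$$
Outside a negligible event, all these conditional means are therefore within $2e^{-\Lambda}$ of $I$.

Split the indices into residue classes modulo $q$. In each class, the matrices $Y_r-\mathbb E[Y_r\mid X_{r-q}]$ are martingale differences of norm at most $B$. On the event above, their predictable variation has norm at most $\sigma^2:=4BS/q$.

The matrix Freedman inequality [24] bounds the probability that the sum has norm at least $t$, while the variation is at most $\sigma^2$, by
$$2(N+1)\exp\Big(-\frac{t^2}{2\sigma^2+2Bt/3}\Big).$$
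Take $t=c\sqrt{B\Lambda S/q}$, noting that $S/q\ge B\Lambda$, and sum over the classes. Outside a negligible event,
$$\Big\|\frac1S\sum_r\tilde X_r\tilde X_r^T-I\Big\|_2\le c\sqrt{aN\Lambda^{10}/S}.$$
This controls both the second moment matrix and $|\bar X|$, and hence $\Sigma'$. ∎

### 5.6 Completing the proofs

*Proof of theorems 3.1 and 3.2.* For theorem 3.1 use lemma 4.2, with $a=\Lambda^2$. For theorem 3.2 first run the modified kernels of lemma 4.3, with $a=\beta n^5\Lambda^{27}$. In both cases $S\ge an\Lambda^{14}$.

We argue by induction over the windows, discarding a negligible event in each. By lemma 5.2, window $k$ starts at a point with
$$U\le n+6kN\Lambda^4\le H/4,$$
and all of its positions lie in $\Omega$. By proposition 5.1, every $\Sigma_k$ is moderate.

Since $D(\Sigma_0)\le10HR$, proposition 5.1 gives $D\le2000H$ after $\lceil\log_2R\rceil$ windows, and this bound persists. At that point $\lambda\ge(4000H)^{-2}$. Proposition 5.2 gives $\lambda\ge\Lambda^{-3}$ after $\lceil\log_2(4000H)\rceil$ further windows, and this also persists.

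The two stages take at most $\log_2(RS)+2\le\Lambda-1$ windows. Proposition 5.3 therefore applies to the last window. Substituting the two values of $a$ gives the stated bounds on $\varrho$.

For theorem 3.2, the modified and actual chains can be coupled to disagree with probability at most $e^{-3H}$ at each transition from $\Omega$. The resulting error is negligible. All discarded events together have probability at most $\varepsilon$. Finally, there are $2S\Lambda$ transitions, each using $O(\bar\ell)$ gradients in expectation. ∎
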